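\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Env}{\mathcal{M}}
\newcommand{\Rew}{\mathcal{R}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Good}{\mathcal{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{From unriggable to uninfluenceable\\ with bounded rewards and few environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A process for learning a reward function is unriggable if the agent cannot change its expected outcome, and uninfluenceable if it is Bayesian inference about a reward function fixed by the environment.
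Armstrong, Leike, Orseau and Legg showed that every unriggable process has the same expectation as an uninfluenceable one.
Their construction can use doubly exponentially many environments, and can inflate the rewards exponentially in the horizon.
We remove the horizon from both costs.
If the rewards being learnt lie in a set $K$ of dimension $d$, then $(1+\varepsilon)d+1$ environments suffice, with rewards bounded by $C_\varepsilon\gamma_2(K)$, where $\gamma_2$ is the Hilbert space factorisation norm.
This is $O(\sqrt d)$ for rewards in $[-1,1]$, and $O(1)$ for linear rewards with weights and features in the Euclidean unit ball.
For every finite centrally symmetric $K$, the number of environments is optimal up to the factor $1+\varepsilon$, and the size of the rewards up to the factor $C_\varepsilon$.
The proof lifts martingales from a Euclidean ball to a cube, simultaneously for all policies, with a loss that does not depend on the number of steps.
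\end{abstract}

\section{Introduction}

Many reinforcement learning agents obtain their reward function from human feedback \citep{christiano}.
If the feedback arrives while the agent is acting, then the agent has some say in what it will be taught, and may profit from using it.
This has been studied as reward tampering \citep{everitt} and as influence over changing preferences \citep{carroll}; see \citet{bengio} for a recent discussion.

\citet{armstrong} proposed two standards for such a learning process.
It is \emph{unriggable} if the expected final reward function is the same under all policies.
It is \emph{uninfluenceable} if each possible environment comes with its own distribution of reward functions, and the agent merely updates its beliefs about the environment.
The second implies the first.
Their main theorem is a converse: after a change of environments that leaves all predictions intact, an unriggable process has the same expectation as an uninfluenceable one.

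That theorem does not control the new environments or their rewards.
Its proof uses every deterministic environment, and can explain rewards in $[-1,1]$ as averages of exponentially large ones.
Such an explanation is hard to read as a set of hypotheses about what a user wants.
It is therefore natural to ask how large the hidden rewards must be, and how many hypotheses are needed.

This paper answers both questions (Theorems~\ref{thm:main} and~\ref{thm:lower}).
The answers depend only on the set of reward functions being learnt.
The horizon, the dynamics and the numbers of actions and observations play no part.
For a $d$-dimensional set of rewards in $[-1,1]$, slightly more than $d$ environments suffice, with rewards of order $\sqrt d$, and this order cannot be improved.
The simplest constructions cannot reach it.
If the hidden rewards stay in the affine hull of the original ones, as they do in \citet{armstrong}, then size $d$ can be necessary.
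The same is true if the posterior is an affine function of the current expected reward (Proposition~\ref{prop:restricted}).

The closest quantitative work that we know of comes from physics.
For a single step, an unriggable process is what is there called an assemblage, and an uninfluenceable explanation is a local hidden state model.
\citet{jencova}, building on \citet{bluhm}, expresses the noise needed for such a model to exist, for one step with two outcomes, through tensor norms and $1$-summing constants.
Our lower bounds are one-step arguments of that kind.
For one step, the upper bound on the size of the rewards also follows from Grothendieck's theorem \citep[see][]{pisier12}, but applying that theorem to each step in turn loses a factor of the horizon.

The new ingredient is a way to avoid this loss.
\citet{kashin} showed that a suitable projection of a cube is close to a Euclidean ball, so each vector in the ball lifts to a vector with small coordinates; \citet{lv} call these lifts Kashin representations.
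We show that the lifts can be chosen along a tree of any depth so that all of its martingale identities are preserved (Theorem~\ref{thm:lift}).

\section{Notation and formalism}

We work in the setting of \citet{armstrong}.
The action set $\Act$ and the observation set $\Obs$ are finite, and an episode lasts $n$ steps.
A history is a sequence $h=a_1o_1\ldots a_mo_m$ with $m\le n$.
The empty history is $h_0$, and $\Hist_n$ is the set of complete histories, those with $m=n$.

An environment $\mu$ specifies the probabilities $P(o\mid ha,\mu)$ of the next observation.
Their product along $h$ is written $P(h\mid\mu)$.
A prior $\xi$ on a set $\Env$ of environments gives
\[
P(h\mid\xi)=\sum_{\mu\in\Env}P(\mu\mid\xi)P(h\mid\mu).
\]
Call $h$ \emph{possible} if $P(h\mid\xi)>0$.
For such $h$, Bayes' rule defines the posterior $P(\mu\mid h,\xi)$ and the transition probabilities $P(o\mid ha,\xi)=P(hao\mid\xi)/P(h\mid\xi)$.
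We only ever condition on possible histories.
A policy $\pi$ assigns a distribution over actions to each incomplete history.

\subsection{Reward functions and learning processes}

The reward functions form the vector space $\Rew=\RR^{\Hist_n}$, with norm $\|R\|_\infty=\max_\zeta|R(\zeta)|$.
We use the letter $\zeta$ for the argument of a reward function, to keep it apart from the history on which the function is learnt.
The \emph{dimension} of a set of reward functions is that of its affine hull.

A learning process $\rho$ gives a finitely supported distribution $P(R\mid h_n,\rho)$ on $\Rew$ for each $h_n\in\Hist_n$.
Its mean is $e_\rho(h_n)\in\Rew$.
We say that $\rho$ \emph{takes values in} $K\subset\Rew$ if $e_\rho(h_n)$ lies in the convex hull $\conv K$ for all possible $h_n$.
One can always take for $K$ the set of reward functions that $\rho$ can output.

\begin{definition}[Unriggable; \citealp{armstrong}]
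The process $\rho$ is \emph{unriggable} for $\xi$ if, for every possible $h$, the quantity
\[
e_\rho(h)=\sum_{h_n\in\Hist_n}P(h_n\mid h,\pi,\xi)\,e_\rho(h_n)
\]
is the same for all policies $\pi$.
\end{definition}

Call a map $x$ from possible histories to a vector space a \emph{controlled martingale} if
\begin{equation}\label{eq:mart}
x(h)=\sum_{o}P(o\mid ha,\xi)\,x(hao)
\end{equation}
for every possible incomplete $h$ and \emph{every} action $a$.
The sum is over the $o$ for which $hao$ is possible.
If $\rho$ is unriggable then $e_\rho$ is a controlled martingale, as one sees from a policy that plays $a$ at $h$.
Affine images of controlled martingales are controlled martingales.

\begin{definition}[Uninfluenceable; \citealp{armstrong}]
The process $\rho$ is \emph{uninfluenceable} for $\xi$ if there are distributions $P(R\mid\eta,\mu)$ on $\Rew$, one for each environment, with
\[
P(R\mid h_n,\rho)=\sum_{\mu\in\Env}P(\mu\mid h_n,\xi)P(R\mid\eta,\mu)
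\]
for all $R$ and all possible $h_n$.
We write $e_\eta(\mu)$ for the mean of $P(\cdot\mid\eta,\mu)$.
\end{definition}

\subsection{Running example: choosing an adviser}\label{sec:example}

Let $Z$ be a finite set of outcomes, and let $K\subset\RR^Z$ be a finite set of ways to score them, with $K=-K$.
There is an adviser for each $R\in K$, who recommends $R$ or $-R$ with equal probability.
The agent picks an adviser and an outcome, and then adopts that adviser's recommendation.

Formally, $n=1$, $\Act=K\times Z$ and $\Obs=\{+1,-1\}$, and the observation is a fair coin.
An element of $K$ is regarded as a reward function by evaluating it at the chosen outcome.
After the action $(R,\zeta)$ and the observation $o$, the process $\rho_K$ outputs $oR$.
Each action leads to the expected reward function $0$, so $\rho_K$ is unriggable.

\section{Uninfluenceable representations}

\subsection{Representations: Definition}

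\begin{definition}[Representation]
A \emph{representation} of $(\rho,\xi)$ is a prior $\xi'$ on a finite set $\Env'$ of environments, together with finitely supported distributions $P(R\mid\eta',\mu)$, such that $P(h\mid\xi')=P(h\mid\xi)$ for all $h$, and
\begin{equation}\label{eq:rep}
e_\rho(h_n)=\sum_{\mu\in\Env'}P(\mu\mid h_n,\xi')\,e_{\eta'}(\mu)
\end{equation}
for all possible $h_n$.
It \emph{uses} the reward functions that have positive probability under $\xi'$ and $\eta'$.
Its \emph{size} is the largest norm $\|R\|_\infty$ among these.
\end{definition}

Thus $\xi'$ has the same transition probabilities as $\xi$, and $\eta'$ defines an uninfluenceable process $\rho'$ with $e_{\rho'}=e_\rho$.
The theorem of \citet{armstrong} says that every unriggable process has a representation, and that $\Env'$ may be the set of all deterministic environments.

The size controls sensitivity to the prior.
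Suppose that the prior weights are multiplied by factors in $[1,1+t]$ and renormalised.
Each posterior weight then changes by a factor in $[(1+t)^{-1},1+t]$, so the right side of \eqref{eq:rep} moves by at most $t$ times the size.

To build a representation, it is enough to say what the posteriors should be.
The next lemma is the splitting argument of \citet{aumann}, applied after every action; it is proved in Appendix~\ref{app:post}.

\begin{lemma}[Posteriors $\rightsquigarrow$ environments]\label{lem:post}
Let $R_0,\ldots,R_N\in\Rew$.
Let $p=(p_0,\ldots,p_N)$ be a controlled martingale of probability vectors, with $\sum_ip_i(h_n)R_i=e_\rho(h_n)$ for all possible $h_n$.
Then $(\rho,\xi)$ has a representation with at most $N+1$ environments, and also one on the set of all deterministic environments, both using only $R_0,\ldots,R_N$.
\end{lemma}

\subsection{Representations: Example}\label{sec:blowup}

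Suppose that all observations are independent fair signs, and that $\rho$ outputs $o_nR$ for a fixed $R$ with $\|R\|_\infty=1$.
The construction of \citet{armstrong} assigns to a deterministic environment the sum of $e_\rho(h_0)$ and of the increments of $e_\rho$ at all the histories that this environment can produce.
Here the environment that always answers $+1$ receives $|\Act|^nR$.
By contrast, Lemma~\ref{lem:post} gives size $1$, with the two rewards $\pm R$.

More generally, if $\rho$ is unriggable and takes values in an affinely independent set, we can use the barycentric coordinates of $e_\rho$ as $p$.
The difficulty comes from affine dependence.
Different actions can then split one expected reward in incompatible ways, and a single posterior has to allow for all of them.

\section{Bounds on uninfluenceable representations}

\subsection{Unriggable to uninfluenceable}

For a bounded set $K\subset\Rew$, the \emph{factorisation norm} $\gamma_2(K)$ is the infimum of the numbers $B$ for which there are vectors $u_R$ and $v_\zeta$ in a real Hilbert space with
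\begin{equation}\label{eq:gamma}
R(\zeta)=\ip{u_R}{v_\zeta},\qquad |u_R|\le1,\qquad |v_\zeta|\le B
\end{equation}
for all $R\in K$ and $\zeta\in\Hist_n$.
One can think of $u_R$ as weights and of $v_\zeta$ as features.
Note that $\|R\|_\infty\le\gamma_2(K)$ for $R\in K$.

\begin{theorem}[Unriggable $\rightsquigarrow$ uninfluenceable, with bounded rewards]\label{thm:main}
For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$, depending on $\varepsilon$ alone, with the following property.
For any bounded $K\subset\Rew$ of dimension $d\ge1$, there are reward functions $R_0,\ldots,R_N$ with
\[
N\le(1+\varepsilon)d,\qquad \max_i\|R_i\|_\infty\le C_\varepsilon\,\gamma_2(K),
\]
such that, whenever $\rho$ is unriggable for a prior $\xi$ and takes values in $K$:
\begin{itemize}
\item $(\rho,\xi)$ has a representation with at most $N+1$ environments that uses only $R_0,\ldots,R_N$;
\item $(\rho,\xi)$ has a representation on the set of all deterministic environments that uses only $R_0,\ldots,R_N$.
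\end{itemize}
\end{theorem}

The list of rewards is chosen before the process and the prior.
Two cases deserve a separate statement.

\begin{corollary}\label{cor:cases}
Let $\rho$ be unriggable for $\xi$, with values in a set $K$ of dimension $d\ge1$.
Then $(\rho,\xi)$ has a representation with at most $(1+\varepsilon)d+1$ environments and size at most
\begin{itemize}
\item $C_\varepsilon\sqrt{d+1}$, if $\|R\|_\infty\le1$ for all $R\in K$;
\item $C_\varepsilon$, if $K$ consists of linear functions of common features, with weights and features in the Euclidean unit ball.
\end{itemize}
\end{corollary}

Both results are proved in Appendix~\ref{app:main}.

\subsection{Lifting martingales to the cube}

The proof of Theorem~\ref{thm:main} rests on a statement that does not mention rewards.
On $\RR^N$ we use the normalised inner product and norms
\[
\ip xy=\frac1N\sum_ix_iy_i,\qquad |x|=\ip xx^{1/2},\qquad \|x\|_1=\frac1N\sum_i|x_i|.
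\]
Call a subspace $E\subset\RR^N$ \emph{$c$-spread} if $\|u\|_1\ge c|u|$ for all $u\in E$.

\begin{theorem}[Ball $\rightsquigarrow$ cube]\label{thm:lift}
For each $c\in(0,1]$ there is $r>0$, depending on $c$ alone, with the following property.
Let $E\subset\RR^N$ be $c$-spread, and let $Q$ be the orthogonal projection onto $E$.
If $x$ is a controlled martingale in $E$ with $|x(h)|\le r$ for all possible $h$, then $x=Qz$ for some controlled martingale $z$ with values in $(-1,1)^N$.
\end{theorem}

The factorisation \eqref{eq:gamma} turns $e_\rho$ into such an $x$, and the numbers $(1+z_i)/2N$ then serve as posterior probabilities.

Appendix~\ref{app:lift} contains the proof; the idea is as follows.
Lifting each increment of $x$ separately does not work, because $x$ may return to the same point many times while the lifts pile up in $\ker Q$.
So we keep $z$ in a region $\Phi(z)\le\delta+\kappa|Qz|^2$, where $\Phi$ is a convex function that blows up at the faces of the cube.
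On the boundary of this region, a correction in $\ker Q$ makes any required move tangent to the boundary.
If $\kappa$ is large, the right side then curves upwards faster than the left, so the move can be made in both directions.
The region is the same at every step, which is why the horizon does not appear.

\subsection{Optimality}

The running example shows that neither bound in Theorem~\ref{thm:main} can be improved by much.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $K=-K\subset\RR^Z$ be finite, of dimension $d\ge1$.
Every representation of $\rho_K$ has at least $d+1$ environments and size at least $\gamma_2(K)$.
For $K=\{-1,1\}^d$, with $Z=\{1,\ldots,d\}$, the size is at least $\sqrt d$.
\end{theorem}

Now fix such a $K$, and consider all horizons, all maps from complete histories to outcomes in $Z$, all priors, and all unriggable processes with values in $K$.
By Theorems~\ref{thm:main} and~\ref{thm:lower}, the size needed in the worst case is between $\gamma_2(K)$ and $C_1\gamma_2(K)$.
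Up to an absolute constant, a single question with two possible answers is as hard to explain as any interaction.

\subsection{Problems with simpler representations}

The construction behind Theorem~\ref{thm:main} may leave the affine hull of $K$ and use a few spare environments, and its posteriors need not be affine in $e_\rho$.
Each of these freedoms is necessary.

\begin{proposition}[Restricted representations need size $d$]\label{prop:restricted}
For every $d\ge1$ and each restriction below, there is a finite set $K=-K$ of dimension $d$, with rewards in $[-1,1]$, such that every representation of $\rho_K$ obeying the restriction has size at least $d$:
\begin{enumerate}
\item[(a)] it uses only rewards in the affine hull of $K$;
\item[(b)] its posterior $P(\cdot\mid h_n,\xi')$ is an affine function of $e_\rho(h_n)$;
\item[(c)] it has at most $d+1$ environments.
\end{enumerate}
Conversely, for any such $K$ and any horizon, every unriggable process with values in $K$ has a representation of size at most $d$ obeying both (a) and (b).
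\end{proposition}

For one step with two outcomes, the sharp factor $d$ in (a) corresponds to the bound for centrally symmetric state spaces in \citet{bluhm} and \citet{jencova}.
Part (c), compared with Corollary~\ref{cor:cases}, shows that $C_\varepsilon$ must tend to infinity as $\varepsilon\to0$.
Theorem~\ref{thm:lower} and Proposition~\ref{prop:restricted} are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

An unriggable learning process agrees in expectation with Bayesian inference over a short list of reward functions, and the list can be fixed in advance.
Its length is about the dimension of the class being learnt, and the size of its members is at most a constant times the factorisation norm of that class.
For finite symmetric classes, both bounds are tight in the worst case.

As with the original equivalence, every policy has the same value under the representation as under the given process.
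So the result concerns how the agent's learning can be explained, and does not remove any incentive that the agent already had.

The constant $C_\varepsilon$ in our proof is very large, and we have not determined the best one.
For classes that are not symmetric, $\gamma_2(K)$ remains an upper bound up to that constant, but it can be an overestimate: affinely independent classes need no inflation at all (Section~\ref{sec:blowup}).
We leave open the problem of finding the right quantity for those classes.

\appendix

\section{From posteriors to environments}\label{app:post}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
Put $q_i=p_i(h_0)$.
Define environments $\mu_0,\ldots,\mu_N$ as follows.
If $h$ is possible and $p_i(h)>0$, let
\[
P(o\mid ha,\mu_i)=P(o\mid ha,\xi)\,\frac{p_i(hao)}{p_i(h)},
\]
read as $0$ when $hao$ is impossible.
These numbers sum to $1$ by \eqref{eq:mart}.
At all other histories, define $\mu_i$ arbitrarily.
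We claim that
\begin{equation}\label{eq:joint}
q_iP(h\mid\mu_i)=P(h\mid\xi)\,p_i(h)
\end{equation}
for all $h$, where the right side is $0$ for impossible $h$.
This holds at $h_0$.
If both sides are equal and positive at $h$, the definition of $\mu_i$ gives equality at $hao$.
If both vanish at $h$, then both vanish at $hao$, because $p_i(h)=0$ forces $p_i(hao)=0$ for all possible $hao$.
So \eqref{eq:joint} follows by induction.

Now draw an index $i$ from $q$, and then an environment $\nu$ in one of two ways.
For the first representation, take $\nu=\mu_i$.
For the second, take the deterministic environment whose answer to each pair $(h,a)$ is drawn independently from $P(\cdot\mid ha,\mu_i)$.
In both cases, the mean of $P(h\mid\nu)$ given $i$ is $P(h\mid\mu_i)$.
Let $\xi'$ be the law of $\nu$, and let $P(\cdot\mid\eta',\nu)$ be the conditional law of $R_i$ given $\nu$.
By \eqref{eq:joint}, $P(h\mid\xi')=\sum_iq_iP(h\mid\mu_i)=P(h\mid\xi)$, and
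\[
\sum_\nu P(\nu\mid\xi')P(h_n\mid\nu)\,e_{\eta'}(\nu)
=\sum_iq_iP(h_n\mid\mu_i)R_i
=P(h_n\mid\xi)\,e_\rho(h_n).
\]
Dividing by $P(h_n\mid\xi)$ gives \eqref{eq:rep}.
\end{proof}

\section{Lifting martingales to the cube}\label{app:lift}

This section proves Theorem~\ref{thm:lift}.
Barrier functions on the cube, with steps chosen to cancel their first-order change, are familiar from discrepancy theory; see for instance \citet{bansal}.
Here the projection of each step is prescribed, so the cancellation has to come from $\ker Q$, at bounded cost.

\subsection{Definitions and preliminaries}

Set
\[
\delta=\frac{c^2}{24},\qquad
\beta=\frac{c^2}{256},\qquad
\kappa=\Big(\frac{31}{c\beta}\Big)^2,\qquad
r=\frac{\sqrt\delta}{c\kappa}.
\]
Since $c^2\kappa\ge16$, we have
\begin{equation}\label{eq:constants}
\kappa r^2\le\delta,\qquad r\le\frac{c\sqrt\delta}{16},\qquad \kappa r=\frac{\sqrt\delta}{c}.
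\end{equation}
For $|t|<1$, let
\[
\varphi(t)=\frac{t^2}{1-t^2},\qquad\text{so that}\qquad
\varphi'(t)=\frac{2t}{(1-t^2)^2},\qquad
\varphi''(t)=\frac{2+6t^2}{(1-t^2)^3}.
\]
Functions and products are applied to vectors coordinate by coordinate.
Put $\Phi(z)=\frac1N\sum_i\varphi(z_i)$ and
\[
\Good=\big\{z\in(-1,1)^N:\ |Qz|\le r,\ \ \Phi(z)\le\delta+\kappa|Qz|^2\big\}.
\]
This set contains $0$.
On it $\Phi\le2\delta$, so $\varphi(z_i)\le2\delta N$ for each $i$, and hence $\Good$ is compact.
Each fibre $\{z\in\Good:Qz=x\}$ is convex, because $\Phi$ is convex.

\subsection{Small moves}

\begin{lemma}\label{lem:local}
Let $z\in\Good$, and let $v\in E$ with $|v|=1$.
There is $g\in\RR^N$ with $Qg=v$ such that, for all real $t$ close enough to $0$,
\[
\Phi(z+tg)\le\delta+\kappa|Qz+tv|^2.
\]
\end{lemma}

\begin{proof}
If the inequality is strict at $t=0$, take $g=v$.
Otherwise put $s=\Phi(z)^{1/2}$, so that $\delta\le s^2\le2\delta$.
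Define the linear functional and the norm
\[
L(g)=\ip{\varphi'(z)}{g},\qquad H(g)=\ip{\varphi''(z)g}{g}^{1/2}.
\]
The first two derivatives of $\Phi(z+tg)$ at $t=0$ are $L(g)$ and $H(g)^2$.

\medskip\noindent
\emph{Step 1: a lift that avoids the large coordinates.}
Let $S=\{i:|z_i|\le1/2\}$, with indicator vector $1_S$.
Outside $S$ we have $\varphi(z_i)>1/3$, so the fraction of coordinates outside $S$ is at most $3s^2\le c^2/4$.
For $u\in E$, the Cauchy--Schwarz inequality therefore gives
\[
|1_Su|\ \ge\ \|1_Su\|_1\ \ge\ \|u\|_1-\frac c2|u|\ \ge\ \frac c2|u|.
\]
Since $\ip{Q(1_Su)}{u}=|1_Su|^2$, the map $u\mapsto Q(1_Su)$ is invertible on $E$.
Given $y\in E$, let $u\in E$ solve $Q(1_Su)=y$, and put $G(y)=1_Su$.
Then $QG(y)=y$, and
\[
|G(y)|^2=\ip yu\le\frac2c\,|y|\,|G(y)|,
\]
so $|G(y)|\le2|y|/c$.
On $[-1/2,1/2]$ we have $(\varphi')^2\le16\varphi$ and $\varphi''\le9$.
As $G(y)$ vanishes outside $S$, it follows that
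\begin{equation}\label{eq:G}
|L(G(y))|\le\frac{8s}{c}|y|,\qquad H(G(y))\le\frac6c|y|.
\end{equation}

\medskip\noindent
\emph{Step 2: a direction in $\ker Q$ along which $\Phi$ changes.}
Let $\omega(t)=t\min\{1,(1-t^2)/\beta\}$.
On $(-1,1)$,
\begin{equation}\label{eq:omega}
\omega\varphi'\ge2\varphi,\qquad
\omega^2\varphi''\le\frac{8\varphi}{\beta^2},\qquad
(t-\omega(t))^2\le\beta\varphi(t).
\end{equation}
The first holds because the minimum is at least $1-t^2$.
The second holds because the minimum is at most $(1-t^2)/\beta$.
In the third, the left side vanishes unless $1-t^2<\beta$, and in that case it is at most $t^2\le\beta\varphi(t)$.

By the third inequality and \eqref{eq:constants},
\[
|Q\omega(z)|\le|Qz|+|z-\omega(z)|\le r+\sqrt\beta\,s\le\frac{cs}{8}.
\]
Put $w=\omega(z)-G(Q\omega(z))$.
Then $Qw=0$, and \eqref{eq:G} and \eqref{eq:omega} give
\begin{equation}\label{eq:w}
L(w)\ge2s^2-s^2=s^2,\qquad
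H(w)\le\frac{\sqrt8\,s}{\beta}+\frac{3s}{4}\le\frac{3s}{\beta}.
\end{equation}

\medskip\noindent
\emph{Step 3: a tangent lift.}
Let $g=G(v)+bw$, where
\[
b=\frac{2\kappa\ip{Qz}{v}-L(G(v))}{L(w)}.
\]
Then $Qg=v$ and $L(g)=2\kappa\ip{Qz}{v}$.
By \eqref{eq:constants}, \eqref{eq:G} and \eqref{eq:w},
\[
|b|\le\frac{2\kappa r+8s/c}{s^2}\le\frac{10}{cs},
\qquad
H(g)\le\frac6c+\frac{30}{c\beta}\le\frac{31}{c\beta}=\sqrt\kappa.
\]
The function $F(t)=\delta+\kappa|Qz+tv|^2-\Phi(z+tg)$ is smooth near $0$, with
\[
F(0)=0,\qquad F'(0)=0,\qquad F''(0)=2\kappa-H(g)^2\ge\kappa>0.
\]
So $F\ge0$ near $0$.
\end{proof}

\subsection{Moves of any length}

Lemma~\ref{lem:local} gives no lower bound on the length of a move.
An argument with extreme points makes such a bound unnecessary.

\begin{lemma}\label{lem:split}
Let $z\in\Good$, and suppose that $Qz=\sum_{j=1}^l\lambda_jx_j$, where $x_j\in E$, $|x_j|\le r$, $\lambda_j>0$ and $\sum_j\lambda_j=1$.
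Then there are $z^{(1)},\ldots,z^{(l)}\in\Good$ with $Qz^{(j)}=x_j$ and $z=\sum_j\lambda_jz^{(j)}$.
\end{lemma}

\begin{proof}
If all the $x_j$ are equal, take $z^{(j)}=z$.
Next suppose that $l=2$ and $x_1\ne x_2$.
Let $I$ be the segment from $x_1$ to $x_2$, which lies in the ball of radius $r$, and let $\Good_I=\{y\in\Good:Qy\in I\}$.
This set is compact.
So $\conv\Good_I$ is compact, it is the convex hull of its extreme points, and those points belong to $\Good_I$.

Suppose that $y\in\Good_I$ and that $Qy$ is not an endpoint of $I$.
Apply Lemma~\ref{lem:local} at $y$, with $v=(x_2-x_1)/|x_2-x_1|$.
It gives $g\ne0$ with $y\pm tg\in\Good_I$ for small $t>0$, so $y$ is not extreme.
Hence every extreme point projects to $x_1$ or to $x_2$.

Write $z$ as a convex combination of extreme points, and group them by their projection.
Applying $Q$ shows that the two groups have total weights $\lambda_1$ and $\lambda_2$.
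Let $z^{(j)}$ be the weighted mean of the group over $x_j$.
It lies in $\Good$ because the fibres of $\Good$ are convex.
This settles $l=2$.

For $l>2$, apply the case $l=2$ to $x_1$ and the weighted mean of $x_2,\ldots,x_l$, which also has norm at most $r$.
Then split the second lift by induction on $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Apply Lemma~\ref{lem:split} to the point $0\in\Good$ and the decomposition $0=\frac12x(h_0)+\frac12(-x(h_0))$.
This gives $z(h_0)\in\Good$ with $Qz(h_0)=x(h_0)$.

Suppose that $h$ is possible and incomplete, and that $z(h)\in\Good$ has been chosen with $Qz(h)=x(h)$.
For each action $a$ separately, apply Lemma~\ref{lem:split} to $z(h)$ and the decomposition \eqref{eq:mart} of $x(h)$.
This defines $z(hao)\in\Good$ for all possible $hao$, with $Qz(hao)=x(hao)$ and
\[
z(h)=\sum_oP(o\mid ha,\xi)\,z(hao).
\]
Different actions lead to different histories, so these choices do not conflict.
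Induction on the length of $h$ completes the construction.
\end{proof}

\section{Unriggable to uninfluenceable}\label{app:main}

This section proves Theorem~\ref{thm:main} and Corollary~\ref{cor:cases}.

\subsection{Two classical results}

\paragraph{Kashin's theorem}\citep{kashin,szarek}; see \citet[Chapter~6]{pisier89}.
There is an absolute constant $c_0\in(0,1)$ such that, for $1\le k<N$, a uniformly random subspace of $\RR^N$ of codimension $k$ is $c_0^{N/k}$-spread with probability at least $1-2^{-N}$.

\paragraph{John's theorem}\citep{john}.
Let $D$ be the unit ball of an $m$-dimensional real normed space.
Choose the inner product whose unit ball is the ellipsoid of least volume containing $D$.
This ellipsoid is contained in $\sqrt m\,D$.
Moreover, there are finitely many Euclidean unit vectors $u_i\in D$ and weights $\lambda_i>0$ with
\begin{equation}\label{eq:john}
\sum_i\lambda_i=m,\qquad\sum_i\lambda_iu_i=0,\qquad\sum_i\lambda_i\ip{x}{u_i}u_i=x\quad\text{for all }x.
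\end{equation}

\subsection{The construction}

We split $\RR^N$ into three orthogonal pieces.
Such Kashin decompositions are a known route to Grothendieck's theorem \citep[see][]{pisier86}; we follow that route, with Theorem~\ref{thm:lift} in place of the lifting of single vectors.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The decomposition.}
Let $k=\lfloor\varepsilon d/2\rfloor$ and $N=d+2k\le(1+\varepsilon)d$, and put $c=\min\{\sqrt{\varepsilon/2},\,c_0^{8/\varepsilon}\}$.
We claim that there is an orthogonal decomposition
\[
\RR^N=E_1\oplus E_2\oplus E_3,\qquad \dim E_1=d,\quad\dim E_2=\dim E_3=k,
\]
in which $E_1\oplus E_2$ and $E_1\oplus E_3$ are both $c$-spread.
If $k=0$, then $N=d<2/\varepsilon$, and $\RR^N$ itself is $N^{-1/2}$-spread.
If $k\ge1$, then $N\ge3$ and $k\ge\varepsilon d/4\ge\varepsilon N/8$.
Apply a uniformly random orthogonal map to a fixed decomposition.
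By Kashin's theorem, each of the two subspaces fails to be $c$-spread with probability at most $1/8$, which proves the claim.
Let $r$ be the radius that Theorem~\ref{thm:lift} gives for this $c$.

\medskip\noindent
\emph{The factorisation.}
Put $B=2\gamma_2(K)>0$ and choose vectors as in \eqref{eq:gamma}.
By projecting the $u_R$, we may assume that they lie in the span $V$ of the $v_\zeta$.
The linear map $T:V\to\Rew$ given by $(Tu)(\zeta)=\ip u{v_\zeta}$ is injective, and the image of the unit ball contains $\conv K$.

Fix $R_*\in K$.
The vectors $T^{-1}(R-R_*)$, for $R\in\conv K$, have norm at most $2$ and span a subspace $W$ of dimension $d$.
Identify $W$ isometrically with $E_1$, and let $\bar v_\zeta\in E_1$ be the orthogonal projection of $v_\zeta$ onto $W$.
Then $X(R)=\frac r2T^{-1}(R-R_*)$ is an affine map from $\conv K$ to $E_1$, with
\begin{equation}\label{eq:X}
|X(R)|\le r,\qquad R(\zeta)=R_*(\zeta)+\frac2r\ip{X(R)}{\bar v_\zeta},\qquad|\bar v_\zeta|\le B.
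\end{equation}

\medskip\noindent
\emph{The rewards.}
For $f\in E_1\oplus E_3$ we have $|\ip f{\bar v_\zeta}|\le B|f|\le(B/c)\|f\|_1$.
By the Hahn--Banach theorem, there is $y_\zeta\in\RR^N$, with all coordinates at most $B/c$ in absolute value, such that
\begin{equation}\label{eq:HB}
\ip f{y_\zeta}=\ip f{\bar v_\zeta}\qquad\text{for all }f\in E_1\oplus E_3.
\end{equation}
For $1\le i\le N$, define $Y_i\in\Rew$ by $Y_i(\zeta)=\frac2r(y_\zeta)_i$, and set
\[
R_0=R_*-\frac1N\sum_{i=1}^NY_i,\qquad R_i=R_0+2Y_i.
\]
Since $\|R_*\|_\infty\le\gamma_2(K)$ and $\|Y_i\|_\infty\le4\gamma_2(K)/(rc)$, each of $R_0,\ldots,R_N$ has norm at most $C_\varepsilon\gamma_2(K)$, where
\[
C_\varepsilon=1+\frac{12}{rc}.
\]
Nothing so far depends on $\rho$ or $\xi$.

\medskip\noindent
\emph{The posteriors.}
Let $\rho$ be unriggable for $\xi$, with values in $K$.
Then $e_\rho(h)\in\conv K$ for every possible $h$, and $x(h)=X(e_\rho(h))$ is a controlled martingale in $E_1$ with $|x(h)|\le r$.
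Apply Theorem~\ref{thm:lift} with $E=E_1\oplus E_2$.
We obtain a controlled martingale $z$ in $(-1,1)^N$ with $z(h)-x(h)\in E_3$.
In particular $z(h)\in E_1\oplus E_3$.
Since $\bar v_\zeta\in E_1$, equation \eqref{eq:HB} gives
\[
\ip{x(h)}{\bar v_\zeta}=\ip{z(h)}{\bar v_\zeta}=\ip{z(h)}{y_\zeta}.
\]
By \eqref{eq:X}, this means that $e_\rho(h)=R_*+\frac1N\sum_iz_i(h)Y_i$.
Now define
\[
p_i(h)=\frac{1+z_i(h)}{2N}\quad(1\le i\le N),\qquad p_0(h)=1-\sum_{i=1}^Np_i(h).
\]
These are probability vectors, since $0<p_i(h)<1/N$ for $i\ge1$.
They are affine in $z$, so they form a controlled martingale.
Finally,
\[
\sum_{i=0}^Np_i(h)R_i=R_0+\frac1N\sum_{i=1}^N(1+z_i(h))Y_i=e_\rho(h).
\]
Lemma~\ref{lem:post} now gives both representations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
In the second case, $\gamma_2(K)\le1$ by definition.
In the first, apply John's theorem to the linear span of $K$, with the norm $\|\cdot\|_\infty$; its dimension $m$ is at most $d+1$.
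In the resulting inner product, each $R\in K$ has norm at most $1$, and each evaluation $R\mapsto R(\zeta)$ has norm at most $\sqrt m$.
So $\gamma_2(K)\le\sqrt{d+1}$.
\end{proof}

\section{Lower bounds and restricted representations}\label{app:lower}

Consider any representation of the process $\rho_K$ of Section~\ref{sec:example}.
Let $B$ be its size.
Write $q_\mu=P(\mu\mid\xi')$, and discard the environments with $q_\mu=0$.
For each $\zeta\in Z$, fix one history with outcome $\zeta$, and let $y_\mu\in\RR^Z$ list the values of $e_{\eta'}(\mu)$ on these histories.
Then $\|y_\mu\|_\infty\le B$.

For each $R\in K$, fix an action $a_R$ that consults adviser $R$.
By \eqref{eq:rep} and Bayes' rule,
\begin{equation}\label{eq:bayes}
\sum_\mu2q_\mu P(o\mid a_R,\mu)\,y_\mu=oR\qquad(o=\pm1),
\end{equation}
where the coefficients are the posterior probabilities.
Put $b_R(\mu)=P(+1\mid a_R,\mu)-P(-1\mid a_R,\mu)$.
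Subtracting the two cases of \eqref{eq:bayes} gives
\begin{equation}\label{eq:bias}
R=\sum_\mu q_\mu b_R(\mu)\,y_\mu,\qquad|b_R(\mu)|\le1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:bayes}, $K$ lies in the convex hull of the $y_\mu$, so there are at least $d+1$ of them.

Equation \eqref{eq:bias} is a factorisation of the form \eqref{eq:gamma} in the Hilbert space $L^2(q)$, with $u_R=b_R$ and $v_\zeta(\mu)=y_\mu(\zeta)$.
Here every history with outcome $\zeta$ is given the same vector $v_\zeta$.
Hence $\gamma_2(K)\le B$.

For $K=\{-1,1\}^d$, take $R$ uniformly at random in $K$.
The same factorisation gives
\[
d=\mathbb E\,\Big\langle u_R,\sum_\zeta R(\zeta)v_\zeta\Big\rangle
\le\Big(\mathbb E\,\Big|\sum_\zeta R(\zeta)v_\zeta\Big|^2\Big)^{1/2}
=\Big(\sum_\zeta|v_\zeta|^2\Big)^{1/2}\le\sqrt d\,B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:restricted}]
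(a) Take $Z=\{-1,1\}^d$ and $K=\{\pm\chi_1,\ldots,\pm\chi_d\}$, where $\chi_j(\zeta)=\zeta_j$.
Under the restriction, $y_\mu=\sum_j\alpha_{\mu j}\chi_j$ for some coefficients $\alpha_{\mu j}$, and then $\|y_\mu\|_\infty=\sum_j|\alpha_{\mu j}|$.
Take $R=\chi_j$ in \eqref{eq:bias} and compare the coefficients of $\chi_j$.
This gives $1\le\sum_\mu q_\mu|\alpha_{\mu j}|$, and summing over $j$ gives $d\le B$.

(b) Take $K=\{-1,1\}^d$.
Write the posterior of $\mu$, at a history where $R$ is learnt, as $\alpha_\mu+\sum_jw_{\mu j}R(j)$.
This is non-negative for all $R\in K$, so $\sum_j|w_{\mu j}|\le\alpha_\mu$.
Averaging over $R$ shows that $\sum_\mu\alpha_\mu=1$.
By \eqref{eq:bayes},
\[
R(j)=\sum_\mu\Big(\alpha_\mu+\sum_lw_{\mu l}R(l)\Big)y_\mu(j).
\]
Multiply by $R(j)$ and average over $R$, to get $1=\sum_\mu w_{\mu j}y_\mu(j)$.
Summing over $j$ gives $d\le\sum_\mu\alpha_\mu\|y_\mu\|_\infty\le B$.

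(c) Take the same $K$.
If there are at most $d+1$ points $y_\mu$, and their convex hull contains $K$, then they are affinely independent.
The posterior in \eqref{eq:bayes} is then the vector of barycentric coordinates of $oR$.
This is an affine function of $oR$, so (b) applies.

For the converse, note that the affine hull of $K=-K$ is its linear span.
Apply John's theorem to this space, with the norm $\|\cdot\|_\infty$ and $m=d$.
With $u_i$ and $\lambda_i$ as in \eqref{eq:john}, put
\[
R_i=d\,u_i,\qquad p_i(h)=\frac{\lambda_i}{d}\big(1+\ip{e_\rho(h)}{u_i}\big).
\]
Then $\|R_i\|_\infty\le d$, and $p_i(h)\ge0$ because $e_\rho(h)$ lies in the Euclidean unit ball.
By \eqref{eq:john}, $\sum_ip_i(h)=1$ and $\sum_ip_i(h)R_i=e_\rho(h)$.
Since $p$ is affine in $e_\rho$, it is a controlled martingale, and Lemma~\ref{lem:post} gives a representation obeying (a).
In the first construction of that lemma, \eqref{eq:joint} shows that the posterior of an environment $\mu$ is $\sum_{i:\mu_i=\mu}p_i(h_n)$, so (b) holds as well.
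\end{proof}

\end{document}
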